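\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tO}{\tilde O}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{A Note On Estimating the Spectral Norm\\ Faster Than the Lanczos Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any fixed $\eta>0$, we estimate the spectral norm of an $n\times d$ matrix, $n\ge d$, to relative error $\epsilon$ in time $nd\,\epsilon^{-\eta}$, up to logarithmic factors. This holds for all $\epsilon\ge d^{-2\kappa}$, where $\kappa=2^{-O(\sqrt{\log\log d})}$. The best earlier dependence on $\epsilon$ was $\epsilon^{-1/2}$. We also improve the bounds for tall sparse matrices. The algorithm combines row sampling with an encoding that lets us multiply by a matrix while reading only a small part of it.
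\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$, $n\ge d$, have $\nnz(A)$ non-zero entries and no zero row. We want to estimate $\norm A=\max_{\norm x=1}\norm{Ax}$ to relative error $\epsilon$ with failure probability $\delta$, where $0<\epsilon,\delta\le\frac12$. Iterative methods multiply by the same matrix many times and pay the full price each time. We first re-encode the matrix, in almost linear time, so that later products are much cheaper. Arithmetic operations have unit cost, logarithms are to base 2, and $\tO$ hides powers of $\log(n/\epsilon\delta)$.

Magdon-Ismail \cite{mi11} applied the power method to a sample of the rows and obtained the running time
\[
O(\nnz(A))+\tO\big(\min\{\nnz(A)/\epsilon,\ d^2/\epsilon^3\}\big).
\]
The Lanczos method takes $\tO(\nnz(A)/\sqrt\epsilon)$ time \cite{kw}. Garber et al.\ \cite{garber} obtained
\[
\tO\big(\nnz(A)+\nnz(A)^{3/4}(d\rho)^{1/4}/\sqrt\epsilon\big),
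\]
where $\rho=\norm A_F^2/\norm A^2\le d$ is the stable rank. There are faster methods for numerically sparse rows \cite{gs}, and for additive error $\epsilon\norm A_F$ \cite{mww}. For a dense square matrix with $\rho$ of order $d$, none of these beats $d^2/\sqrt\epsilon$. Indeed, $\Omega(1/\sqrt\epsilon)$ matrix-vector products are necessary \cite{bhsw}; see also \cite{bn}. Fast matrix multiplication gives $\tO(nd^{\omega-1})$, which for square matrices and $\omega\le9/4$ \cite{openai} helps only when $\epsilon$ is below about $d^{-1/2}$.

We show that the lower bound on products is not a lower bound on time. Fix $\eta\in(0,1)$. With a constant $C$ that depends only on $\eta$, put
\[
\kappa=2^{-C\sqrt{\log\log d}},\qquad
\mu=\epsilon^{-\eta}+\epsilon^{-1/2}d^{-\kappa},\qquad
\tau=\tO\left(\min\left\{nd\mu,\ \nnz(A)^{4/5}\Big(\frac{d^2\mu}{\epsilon^2}\Big)^{1/5}\right\}\right).
\]

\begin{theorem}\label{thm:main}
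There is an algorithm that takes $A\in\R^{n\times d}$, runs in time $O(\nnz(A)+\tau)$, and returns a number $\tilde\sigma^2$ such that, with probability at least $1-\delta$,
\[
(1-\epsilon)\norm A^2\le\tilde\sigma^2\le(1+\epsilon)\norm A^2 .
\]
\end{theorem}

If $\epsilon\ge d^{-2\kappa}$ then $\mu\le2\epsilon^{-\eta}$. This range includes $\epsilon=\exp(-(\log d)^{0.99})$ for large $d$. The table compares running times in this range for $\rho=\Theta(d)$, without logarithmic factors.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & dense, $n=d$ & dense, $n=d/\epsilon$ & any $n$, $\nnz(A)=d^2/\epsilon$\\ \hline
Magdon-Ismail \cite{mi11} & $d^2\epsilon^{-1}$ & $d^2\epsilon^{-2}$ & $d^2\epsilon^{-2}$\\
Lanczos \cite{kw} & $d^2\epsilon^{-1/2}$ & $d^2\epsilon^{-3/2}$ & $d^2\epsilon^{-3/2}$\\
Garber et al.\ \cite{garber} & $d^2\epsilon^{-1/2}$ & $d^2\epsilon^{-5/4}$ & $d^2\epsilon^{-5/4}$\\
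Theorem~\ref{thm:main} & $d^2\epsilon^{-\eta}$ & $d^2\epsilon^{-1-\eta}$ & $d^2\epsilon^{-6/5-\eta}$
\end{tabular}
\end{center}

In the first two columns the new bound is within $\epsilon^{-\eta}$ of the time needed to read the input. For smaller $\epsilon$ and $\eta<\frac12$, we save a factor $d^\kappa$ over the Lanczos method on dense matrices. This exceeds every power of $\log d$, but it is not a fixed power of $d$. We claim no gain for constant $\epsilon$, or for matrices that are very sparse or have small stable rank. The constants are far too large for practical use.

Preprocessing a matrix to speed up later products is an old idea. Table lookup saves logarithmic factors \cite{w07,lz}. Larsen and Williams \cite{lw} save $2^{\Omega(\sqrt{\log d})}$ over the Boolean semiring, and Alman and Vassilevska Williams \cite{avw} save polynomial factors when the product comes with advance hints. We need real products, no hints, and almost linear preprocessing time. We construct such a method below from several known ingredients:
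\begin{itemize}
\item a polynomial of Frankl--Wilson type \cite{fw}, used across two characteristics as in \cite{ls};
\item interference alignment \cite{cj,twb}, and reading a Hamming ball from a stored table \cite{hr};
\item Nisan--Wigderson designs \cite{nw} and the modulus-amplifying polynomial of \cite{bt};
\item Coppersmith's rectangular matrix multiplication \cite{cop}.
\end{itemize}
The outer iteration is the shift-and-invert method, as in \cite{garber}. The next section contains the algorithm and all proofs.

\section{Estimating the Spectral Norm}

There are three steps.
\begin{enumerate}
\item Sample rows of $A$ to get a matrix $\tilde A$ with $\tilde A\T\tilde A\approx A\T A$.
\item Encode $\tilde A$ and $\tilde A\T$ so that they can be applied quickly.
\item Run shift-and-invert iterations on $A\T A$, preconditioned by means of $\tilde A\T\tilde A$.
\end{enumerate}
For step 1, draw $r$ rows independently, taking row $a_i$ with probability $p_i=\norm{a_i}^2/\norm A_F^2$ and dividing it by $\sqrt{rp_i}$. Choosing the indices takes $O(\nnz(A)+r\log n)$ time.

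\begin{lemma}[\cite{mi10}; see also \cite{mz}]\label{lem:sample}
For $0<\theta\le1$ and a suitable $r=O((d/\theta^2)\log(d/\delta))$, with probability at least $1-\delta$ we have $\norm{\tilde A\T\tilde A-A\T A}\le\theta\norm A^2$.
\end{lemma}

Step 2 is the main part of this note.

\begin{lemma}\label{lem:fast}
Let $X$ be a real $n_1\times n_2$ matrix with $n_1,n_2\ge d$, and let $1\le S\le d^\kappa$. After deterministic preprocessing in time $O(n_1n_2S^\eta)$, the product $Xv$ can be computed exactly, for any $v\in\{0,1\}^{n_2}$, in time $O((n_1n_2/S)\log^{O(1)}d)$.
\end{lemma}

To multiply by a real vector, we round it to $b$ binary digits relative to its largest entry and write the result as a combination of $O(b)$ zero-one vectors. We will only need $b=O(\log(n/\epsilon))$, because step 3 tolerates polynomially small errors.

\begin{lemma}\label{lem:shift}
Let $M,\tilde M$ be positive semidefinite $d\times d$ matrices with $\frac12\le\norm M\le1$ and $\norm{\tilde M-M}\le\theta$, where $\epsilon\le\theta\le1$. With probability $9/10$, we can find $\norm M$ to relative error $\epsilon$ using $\tO(\sqrt{\theta/\epsilon})$ products with $M$, $\tO(1/\sqrt\epsilon)$ products with $\tilde M$, and $\tO(d/\sqrt\epsilon)$ other operations. Each product $\tilde Mx$ may have error $\xi\norm x$, for a suitable $\xi=(\epsilon/d)^{O(1)}$.
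\end{lemma}

These lemmas give Theorem~\ref{thm:main} as follows. Apply Lemma~\ref{lem:sample} once with accuracy $\epsilon/3$ and failure probability $\delta/2$, unless it asks for more than $n$ rows. Merge repeated rows, and call the result $A$ from now on. This takes $O(\nnz(A)+\tau)$ time. The quantity $\nu=\max\{\nnz(A),d\}$ is now at most the original number of non-zeros, and is also $\tO(d^2/\epsilon^2)$.

It suffices to reach relative error $\epsilon/3$ with probability $2/3$, and then take the median of $O(\log(1/\delta))$ runs. By the power method \cite{kw}, in time $\tO(\nu)$ and with probability $9/10$, we can rescale so that $M=A\T A$ has norm in $[\frac12,1]$.

Put $S=\min\{\epsilon^{-1/2},d^\kappa\}$. If $\tilde A$ has $r\ge d$ rows, then encoding it and making $\tO(1/\sqrt\epsilon)$ products with $\tilde M=\tilde A\T\tilde A$ costs
\[
\tO\big(rd\,(S^\eta+\epsilon^{-1/2}/S)\big)=\tO(rd\mu).
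\]
Taking $\tilde A=A$, padded with zero rows if necessary, and $\theta=\epsilon$ gives the bound $\tO(nd\mu)$. Taking $\tilde A$ from Lemma~\ref{lem:sample}, with failure probability $1/10$, gives
\[
\tO\big(d^2\mu/\theta^2+\nu\sqrt{\theta/\epsilon}\big).
\]
For $\theta=(d^2\mu\sqrt\epsilon/\nu)^{2/5}$ this is $\tO(\nu^{4/5}(d^2\mu/\epsilon^2)^{1/5})$. If that value of $\theta$ is below $\epsilon$, use $\theta=\epsilon$; the cost is $\tO(\nu)$, which is within the same bound because $\nu=\tO(d^2/\epsilon^2)$. If it is above 1, use $\theta=1$ and $\tilde M=0$; the cost is $\tO(\nu/\sqrt\epsilon)$, which is within the bound because $\nu<d^2\mu\sqrt\epsilon$. This proves the theorem. It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We first recall inexact Chebyshev iteration. Let $Y$ be self-adjoint with spectrum in $[1/K,1]$. Put $a=1+1/K$ and $X=aI-Y$. Then $\norm X\le1$ and
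\[
Y^{-1}=\frac1{\sqrt{a^2-1}}\Big(I+2\sum_{k\ge1}\big(a-\sqrt{a^2-1}\big)^kT_k(X)\Big),
\]
so $O(\sqrt K\log(K/\xi))$ terms give error $\xi$. Compute the vectors $T_k(X)x$ by the three-term recurrence. An error made in one step is multiplied, $k$ steps later, by the Chebyshev polynomial of the second kind $U_k(X)$, whose norm is at most $k+1$. Errors in the products with $Y$ therefore grow by at most $(K/\xi)^{O(1)}$.

Suppose that $\lambda\le2$ and that $g=\lambda-\norm M$ is at least $\epsilon/10$. Let $H=\lambda I-M$ and $\tilde H=(\lambda+2\theta)I-\tilde M$. Then
\[
H+\theta I\preceq\tilde H\preceq H+3\theta I .
\]
So $\tilde H$ has condition number $O(1/\theta)$, and $\tilde H^{-1}$ can be applied with $\tO(\theta^{-1/2})$ products by $\tilde M$. The matrix $\tilde H^{-1}H$ has spectrum in $[(1+30\theta/\epsilon)^{-1},1]$. It is self-adjoint for the inner product defined by $\tilde H$, whose norm is within a factor $O(\epsilon^{-1/2})$ of the Euclidean norm. Hence we can apply $H^{-1}=(\tilde H^{-1}H)^{-1}\tilde H^{-1}$, to any accuracy $(\epsilon/d)^{O(1)}$, with $\tO(\sqrt{\theta/\epsilon})$ products by $M$ and $\tO(1/\sqrt\epsilon)$ products by $\tilde M$.

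Let $x$ be a random unit vector, and let $t=c\epsilon/\sqrt d$ for a small constant $c$. Except with probability $O(c\epsilon)$, the component of $x$ along a fixed top eigenvector of $M$ has size at least $t$. Then $\norm{H^{-\ell}x}\in[t,1]\cdot g^{-\ell}$. Solves with error $\xi'\norm{H^{-1}}$ in each step change this by at most $((1+\xi')^\ell-1)g^{-\ell}$, which we make smaller than $tg^{-\ell}/2$. With $\ell=O(\log(d/\epsilon))$, taking an $\ell$-th root gives an estimate $\tilde g\in[0.9g,1.1g]$.

Start with $\lambda=2$. If $\tilde g\le\epsilon/4$, output $\lambda$; its error is $g\le\epsilon/3.6\le\epsilon\norm M$. Otherwise subtract $\tilde g/2$ from $\lambda$ and repeat. The new gap lies in $[0.45g,0.55g]$ and is at least $\epsilon/10$. There are $O(\log(1/\epsilon))$ rounds, and a union bound over them finishes the proof.
\end{proof}

For Lemma~\ref{lem:fast} we first count only the stored numbers that a product has to read. An \emph{$(N,D,B,S,Z)$-scheme}, with $B\ge1$, is a linear map from matrices $F\in\C^{N\times D}$ to lists of at most $BND$ numbers, called \emph{cells}, with two properties.
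\begin{enumerate}
\item[(a)] The map is computed by a straight-line program with at most $Z\cdot BND$ operations.
\item[(b)] For each $v\in\{0,1\}^D$, the vector $Fv$ is a linear function of at most $ND/S$ cells. The choice of cells and the linear function depend on $v$ but not on $F$.
\end{enumerate}
Thus $B$ is the growth in storage and $S$ is the saving. Always $S\le D$, since $Fv$ has $N$ independent entries when $v\ne0$. The first lemma below gives a good saving at constant $B$, but needs exponentially many rows. The second raises the saving to a power at a moderate cost in rows.

\begin{lemma}\label{lem:base}
For $m=2^w$ and $N=m^m$ there is an $(N,\,m,\,3,\,m^{0.18}/3,\,2Nm)$-scheme.
\end{lemma}

\begin{lemma}\label{lem:amp}
Let $h\ge2$ be an integer and let $0<\gamma\le\frac14$. There is a number $u=(h/\gamma)^{O(1)}$ with the following property. Any $(N,m,B,S,Z)$-scheme with $m=2^\beta\ge4$ yields an
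\[
\big(N',\ m^{4h},\ (\Theta B)^h,\ (S/\Theta)^h,\ hZ+\beta2^u\big)\text{-scheme},
\]
where $N'\le N^hm^u$ and $\Theta=u\beta m^{6\gamma}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
For bounded $S$ we use the ordinary product, so assume that $S$ is large in terms of $\eta$. Constants in this proof may depend on $\eta$.

\emph{Choice of scheme.} Let $L$ be a large integer and let $2^L\le h\le2^{L+3}$. Put
\[
\alpha=\eta/200,\qquad \gamma=\alpha4^{-L}/2,\qquad w=C_1L,\qquad W=wh^L,
\]
where $C_1$ is a large integer constant. Start from Lemma~\ref{lem:base} and apply Lemma~\ref{lem:amp} $L$ times. After $j$ applications the number of columns is $2^{\beta_j}$, with $\beta_j=w(4h)^j$. Let $\Theta_j=u\beta_j2^{6\gamma\beta_j}$. The final parameters satisfy
\[
\log B_L=h^LE,\qquad \log S_L=h^L(0.18w-E),\qquad\text{where }E=\log3+\sum_{j<L}h^{-j}\log\Theta_j .
\]
The terms $6\gamma\beta_j$ contribute at most $2\gamma w4^L=\alpha w$ to $E$. The other terms contribute $O(\log u+\log h+\log w)=O(L+\log w)$, which is at most $\alpha w$ if $C_1$ is large. Hence
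\[
\log B_L\le2\alpha W,\qquad\log S_L\ge W/6 .
\]
Next, $\log Z_L=2^{O(L)}$, which is at most $\alpha W$ for large $L$ because $W\ge2^{L^2}$. The numbers of rows and columns satisfy
\[
\log N\le h^L\big(w2^w+uw4^L\big)=2^{O(L)}W,\qquad\log D=4^LW .
\]

Increasing $h$ by one at most doubles $W$. Also, the smallest $W$ for $L+1$ is at most twice the largest $W$ for $L$. So we can choose $L$ and $h$ with $6\log S\le W\le12\log S$. Then
\[
S_L\ge S,\qquad B_LZ_L\le S^\eta,\qquad L=O(\sqrt{\log\log S}).
\]

The constructions below are explicit. At each level, the program in (a) and the list of cells in (b) are produced with $(ND)^{O(1)}$ operations and calls to the previous level. Given the list, Gaussian elimination finds the linear function in (b). So there is a number $\Sigma\ge ND$ that bounds the time for all of these tasks, with
\[
\log\Sigma\le2^{O(\sqrt{\log\log S})}\log S .
\]
If the constant $C$ in $\kappa$ is large enough, then $S\le d^\kappa$ implies $\Sigma^{12}\le d$.

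\emph{Products.} Pad $X$ with zeros, cut it into $N\times D$ blocks, and encode each block. This takes $O(n_1n_2S^\eta)$ time.

Given $v$, cut it into pieces of length $D$. For each piece, find its list of cells, padded to length $P=\lfloor ND/S\rfloor$, and the $P\times N$ matrix that decodes them. These serve all blocks in the same block column, so finding them takes $O(n_2\Sigma)=O(n_1n_2/S)$ time in total.

Stack the decoding matrices into a matrix $V$ with $N$ columns. Gather the required cells into a matrix $Y$, with one row for each block row of $X$. Then the entries of $YV$ are the entries of $Xv$. The matrix $Y$ has $O(n_1n_2/S)$ entries, and both of its dimensions are at least $d/\Sigma\ge N^{10}$.

By Coppersmith's theorem \cite{cop}, a $k\times k^{0.1}$ matrix can be multiplied by a $k^{0.1}\times k$ matrix in $k^2\log^{O(1)}k$ arithmetic operations; see \cite{w14} for a full count of the operations. Differentiating the trace of a triple product \cite{bs} gives the same bound for a $k\times k$ matrix times a $k\times k^{0.1}$ matrix. Cut $Y$ into squares of side $k=N^{10}$. Then $YV$ costs $\log^{O(1)}d$ operations per entry of $Y$.
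\end{proof}

To finish, we construct the schemes.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $G=\{0,1\}^w$ with addition modulo 2, and let $|e|$ denote Hamming weight. Define
\[
\psi(e)=\frac{1+(-1)^{|e|}}2\prod_{j=1}^{\lfloor w/4\rfloor}\Big(1-\frac{|e|}{4j}\Big).
\]
Then $\psi(0)=1$, and for $e\ne0$ we have $\psi(e)=0$ unless $|e|\equiv2\pmod4$. The product has degree at most $w/4$ in the bits of $e$. Therefore $\psi(e)=\sum_{\lambda\in\Lambda}c_\lambda(-1)^{e\cdot\lambda}$, where $\Lambda$ consists of the vectors of weight at most $w/4$ and their complements. The binary entropy of $\frac14$ is less than $0.82$, so $|\Lambda|\le2m^{0.82}$.

For $f:G\to\C$, let $\hat f(\lambda)=\sum_x(-1)^{x\cdot\lambda}f(x)$. For $z\in G$, define
\begin{equation}\label{eq:K}
(K_zf)(y)=\sum_e\psi(e)(-1)^{e\cdot z}f(y+e)=\sum_{\lambda\in\Lambda}c_\lambda(-1)^{y\cdot(z+\lambda)}\hat f(z+\lambda).
\end{equation}
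Thus $|\Lambda|$ Fourier coefficients of $f$ determine the whole function $K_zf$.

Let $\ii=\sqrt{-1}$. We have $(-1)^{e\cdot y}=\ii^{|y+e|-|y|-|e|}$. Also, $\psi(e)\ii^{-|e|}$ equals $2-\psi(0)$ at $e=0$ and equals $-\psi(e)$ elsewhere. Hence, with $f'(x)=\ii^{|x|}f(x)$,
\begin{equation}\label{eq:flip}
(K_{z+y}f)(y)=2f(y)-\ii^{-|y|}(K_zf')(y).
\end{equation}

Index the rows of $F$ by $x=(x_1,\dots,x_m)\in G^m$, so that column $a$ is a function $f_a(x)$. An \emph{$a$-line} is a set of $m$ rows on which only $x_a$ varies. Let $K_z^{(a)}$ act as $K_z$ on every $a$-line. We store
\[
\Phi(x,z)=\sum_a(K^{(a)}_zf_a)(x)\qquad(x\in G^m,\ z\in G).
\]
We also store, for each $a$ and each $a$-line, the Fourier coefficients of $f_a$ and of $f_a'$ on that line. This is $3Nm$ cells, each computable with $2Nm$ operations.

Given $v$, put $z(x)=\sum_bv_bx_b\in G$, and read $\Phi(x,z(x))$ for every $x$. On an $a$-line, $z(x)=z_0+v_ax_a$ with $z_0$ constant. So on this line the $a$-th term of $\Phi(x,z(x))$ is
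\[
(K_{z_0}f_a)(x_a)\quad\text{if }v_a=0,\qquad\qquad
2f_a(x)-\ii^{-|x_a|}(K_{z_0}f_a')(x_a)\quad\text{if }v_a=1,
\]
by \eqref{eq:flip}. By \eqref{eq:K}, the terms involving $K_{z_0}$ are determined on the whole line by $|\Lambda|$ cells. Removing them leaves $2\sum_av_af_a(x)=2(Fv)_x$. There are $N$ lines in all, so we read $N(1+|\Lambda|)\le3Nm^{0.82}$ cells.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
The $h$-th Kronecker power of the given encoding applies to $N^h\times m^h$ matrices. It produces at most $(BNm)^h$ cells. Applied one factor at a time, it takes at most $hZ(BNm)^h$ operations. It recovers the product with $v_1\otimes\dots\otimes v_h$, for any $v_j\in\{0,1\}^m$, from $(Nm/S)^h$ cells. We will reduce an arbitrary zero-one vector of length $D=m^{4h}$ to vectors of this special form. Put $R=2h-1$.

\emph{A design.} Let $s$ be the least power of two that is at least $5h/\gamma^4$, and let $c=\lceil6/\gamma^2\rceil$. For each $a\in[D]$ and $i\in[\beta]$ we choose a set $I_{a,i}\subset[s]\times[c]$ that is the graph of a function $[s]\to[c]$. We require that for all $a\ne b$ the set
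\[
E(a,b)=\{i:\ |I_{a,i}\cap I_{b,i}|>\gamma^2s\}
\]
has at most $\gamma^2\beta$ elements. A random function agrees with a fixed one in more than $\gamma^2s$ places with probability at most $(e/6)^{\gamma^2s}\le2^{-\gamma^2s}$. So a random choice for $a$ violates the requirement against a fixed $b$ with probability at most $2^\beta2^{-\gamma^4s\beta}\le m^{1-5h}<1/D$. We can therefore choose the sets for $a=1,\dots,D$ in turn, by exhaustive search.

\emph{Polynomials.} Put $q=2s$, $G_0=\Z_q^{[s]\times[c]}$ and $G=G_0^\beta$. Let $w_{a,i}\in G_0$ be the indicator vector of $I_{a,i}$. We regard elements of the group algebra $\C[G]$ as polynomials whose monomials have exponents $\xi=(\xi_1,\dots,\xi_\beta)\in G$. Let $\zeta$ be a primitive $q$-th root of unity. \emph{Evaluation} at $t\in G$ is the ring homomorphism that sends the monomial with exponent $\xi$ to $\zeta^{\langle t,\xi\rangle}$.

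Identify $[m]$ with $\{0,1\}^\beta$. For $k\in[m]$, let $x_{a,k}$ be the monomial with exponent $(k_1w_{a,1},\dots,k_\beta w_{a,\beta})$, and let $x_a=(x_{a,k})_k\in\C[G]^m$. Call a monomial \emph{$a$-reduced} if
\[
\langle w_{a,i},\xi_i\rangle\in\{0,\dots,s-1\}\pmod q\qquad\text{for every }i.
\]
Since $\langle w_{a,i},w_{a,i}\rangle=s=q/2$, every monomial is in exactly one way the product of an $a$-reduced monomial and some $x_{a,k}$.

The new scheme has rows $G^R\times[N^h]$, so $N'=|G|^RN^h$. We call the second index the \emph{label}. Everything below is done for each label, and we omit it from the notation. Column $a$ of $F$ is then an element $f_a\in\C[G]^{\otimes R}$. Write $y^{(j)}$ for $y\in\C[G]$ placed in the $j$-th factor. For each $U\subseteq[R]$ there is a unique expansion
\[
f_a=\sum_{k\in[m]^U}f_{a,U,k}\prod_{j\in U}x_{a,k_j}^{(j)}
\]
in which all monomials of $f_{a,U,k}$ are $a$-reduced in the factors $j\in U$. It is obtained by rearranging the coefficients of $f_a$. For vectors $y_j\in\C[G]^m$, define the multilinear map
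\[
F_{a,U}\big((y_j)_{j\in U}\big)=\sum_{k\in[m]^U}f_{a,U,k}\prod_{j\in U}y_{j,k_j}^{(j)} .
\]
By uniqueness, setting $y_j=x_a$ turns $F_{a,U}$ into $F_{a,U\setminus\{j\}}$. Also $F_{a,\emptyset}=f_a$.

\emph{The main identity.} Given $v\in\{0,1\}^D$, put
\[
z=\sum_bv_bx_b,\qquad p_a=\sum_{b\ne a}v_bx_b,\qquad\text{so that }z=v_ax_a+p_a .
\]
Let $g_{a,\ell}(y)$ be the average of $F_{a,U}(y,\dots,y)$ over all $U$ of size $\ell$. Multilinearity gives
\[
g_{a,\ell}(z)=\sum_{\ell'=0}^{\ell}\binom\ell{\ell'}v_a^{\ell-\ell'}g_{a,\ell'}(p_a).
\]
By Hermite interpolation there is a polynomial $\varphi(X)=\sum_{\ell\le R}\varphi_\ell X^\ell$ with $\varphi(0)=0$ and $\varphi(1)=1$ whose derivatives of orders $1,\dots,h-1$ vanish at both 0 and 1. Multiplying the last display by $\varphi_\ell$ and summing over $\ell$ gives $\sum_{\ell}g_{a,\ell}(p_a)\,\varphi^{(\ell)}(v_a)/\ell!$ on the right. Since $v_a\in\{0,1\}$, the term $\ell=0$ is $v_af_a$ and the terms $0<\ell<h$ vanish. Summing over $a$,
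\begin{equation}\label{eq:main}
Fv=\sum_av_af_a=\sum_{\ell=0}^R\varphi_\ell\sum_ag_{a,\ell}(z)\;-\;\sum_a\sum_{\ell=h}^R\frac{\varphi^{(\ell)}(v_a)}{\ell!}\,g_{a,\ell}(p_a).
\end{equation}

\emph{The first sum in \eqref{eq:main}.} The vector $z$ does not depend on $a$. So this sum is determined by the polynomials $\sum_af_{a,U,k}$, taken over all $U$ and $k$. We store all of their coefficients, and read all of them for every $v$. Counting all labels, their number is
\begin{equation}\label{eq:first}
N'(1+m)^R\le N'm^{3h}=N'D\,m^{-h}.
\end{equation}
Computing them takes at most $2^RN'D$ additions.

\emph{The second sum in \eqref{eq:main}.} Split $p_a=\sum_Ep_{a,E}$, where $p_{a,E}$ collects the terms $v_bx_b$ with $E(a,b)=E$. The number of sets $E\subseteq[\beta]$ with $|E|\le\gamma^2\beta$ is at most $m^{2\gamma}$, because the binary entropy of $\gamma^2$ is at most $2\gamma$. By multilinearity it suffices to determine
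\begin{equation}\label{eq:term}
F_{a,U}\big((p_{a,E_j})_{j\in U}\big)
\end{equation}
for every $a$, every $U$ with $|U|\ge h$, and every choice of such sets $E_j$.

Put $s'=s+\lfloor\gamma^2s\rfloor$. Consider a monomial of \eqref{eq:term}, and let $\xi$ be its exponent in a factor $j\in U$. It is an $a$-reduced exponent plus the exponent of some $x_{b,k}$ with $E(a,b)=E_j$. Therefore
\begin{equation}\label{eq:slab}
\langle w_{a,i},\xi_i\rangle\in\{0,\dots,s'-1\}\pmod q\qquad\text{for all }i\notin E_j .
\end{equation}

This restriction lets us recover \eqref{eq:term} from few evaluations. Fix one coordinate in $I_{a,i}$, and let $\Omega_{a,i}$ be the set of points of $G_0$ whose value in that coordinate lies in $\{0,\dots,s'-1\}$. Take an element of $\C[G_0]$ whose exponents satisfy the condition in \eqref{eq:slab}. Its value at $t+\sigma w_{a,i}$, for $\sigma\in\Z_q$, is a polynomial in $\zeta^\sigma$ of degree less than $s'$. Each such line contains $s'$ points of $\Omega_{a,i}$. So the values on $\Omega_{a,i}$ determine all values, and hence determine the element. Put
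\[
\Omega_{a,E}=\prod_{i\notin E}\Omega_{a,i}\times\prod_{i\in E}G_0\subseteq G .
\]
A tensor product of injective linear maps is injective. So \eqref{eq:term} is determined by evaluating each factor $j\in U$ at all points $t_j\in\Omega_{a,E_j}$, while keeping the other factors as lists of coefficients. These evaluations are
\begin{equation}\label{eq:eval}
\sum_{k\in[m]^U}f_{a,U,k}\big((t_j)_{j\in U}\big)\prod_{j\in U}p_{a,E_j}(t_j)_{k_j}.
\end{equation}

The numbers $f_{a,U,k}((t_j)_j)$ do not depend on $v$. For each $a$, $U$ and $(E_j)$ they form an array. It has an index $(t_j,k_j)$ for each $j\in U$, an index in $G$ for each $j\notin U$, and a label. Since $|\Omega_{a,i}|\le\frac12(1+\gamma^2)|G_0|$ and $\gamma\le\frac14$, the pair $(t_j,k_j)$ takes at most
\[
|G|\,(1+\gamma^2)^\beta\,2^{\gamma^2\beta}\le|G|\,m^\gamma
\]
values. Summing over $a$, $U$ and $(E_j)$, the total number of entries in all arrays is at most
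\begin{equation}\label{eq:second}
N'D(1+m^{3\gamma})^R\le N'D(4m^{6\gamma})^h .
\end{equation}
Each array is obtained from $f_a$ by a Kronecker product of identities and at most $R\beta$ further matrices, one for each pair $(j,i)$. Each of these has $|G_0|$ columns and at least as many rows. Applying them one at a time costs at most $2R\beta|G_0|$ operations per entry of the array.

Let $U_0$ consist of the first $h$ elements of $U$. Fix all indices of an array except the label and the $k_j$ with $j\in U_0$. What remains is an $N^h\times m^h$ matrix. We store each such matrix in the $h$-th power of the given scheme.

To obtain \eqref{eq:eval} for all labels, it suffices to multiply each of these matrices by the vector $\bigotimes_{j\in U_0}p_{a,E_j}(t_j)$, which does not depend on the label. Each entry of $p_{a,E_j}(t_j)\in\C^m$ has the form $\sum_{\sigma<q}n_\sigma\zeta^\sigma$ with integers $0\le n_\sigma<D$. Expanding the $n_\sigma$ in binary writes this vector as a linear combination of $Q=4qh\beta$ zero-one vectors. So $Q^h$ products with vectors of the special form are enough. Together they read at most $(Q/S)^h$ cells per entry of the matrix.

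\emph{Totals.} By \eqref{eq:first} and \eqref{eq:second}, the number of cells stored is at most
\[
N'D\big(m^{-h}+(4m^{6\gamma}B)^h\big),
\]
and the number read for a given $v$ is at most
\[
N'D\big(m^{-h}+(4Qm^{6\gamma}/S)^h\big).
\]
Recall that $S\le m$. If $u\ge32qh$, then $\Theta\ge8Qm^{6\gamma}$, and these two numbers are at most $N'D(\Theta B)^h$ and $N'D(\Theta/S)^h$. The encoding takes at most $(hZ+2R\beta|G_0|+1)\cdot N'D(\Theta B)^h$ operations. Finally, $N'=N^hm^{R\log|G_0|}$ and $\log|G_0|=sc\log q=(h/\gamma)^{O(1)}$. So a suitable $u=(h/\gamma)^{O(1)}$ meets all the requirements.
\end{proof}

\end{document}
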